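# Implicit Step-Sizes in Stochastic Recursive Gradient Methods: Divergence and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

*AI-SARAH* computes each step-size from the same mini-batch that then updates the recursive gradient. We determine when such an implicit step-size is safe. Let $\kappa$ be the condition number and $b$ the mini-batch size. On strongly convex quadratics, *AI-SARAH* is guaranteed to converge exactly when $b\gtrsim\kappa$. Damping and clipping do not rescue the design: every non-constant safeguarded function of its smoothness estimate drives the iterates away from the solution of some two-dimensional problem. We then find, up to constants, the largest relative amount $\delta$ by which a step-size $\eta$ may respond to its own sample. It is $\sqrt{b/\kappa}$ on smooth problems as $\eta\to0$, and $(\log\kappa+\eta L\kappa)^{-1/2}$ on quadratics. In contrast, small modifications of *SVRG* and *SAGA* tolerate a response that does not shrink with $\kappa$.

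## 1 Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big[P(w)=\tfrac1n\textstyle\sum_{i=1}^n f_i(w)\Big].\tag{1}$$

Each $f_i$ is convex and $L$-smooth, $P$ is $\mu$-strongly convex with minimizer $w^*$, and $\kappa=L/\mu\ge2$. An outer loop of *SARAH* (Nguyen et al., 2017) starts from $w_0=\tilde w_{k-1}$ and $v_0=\nabla P(w_0)$, and repeats

$$w_t=w_{t-1}-\alpha_tv_{t-1},\qquad v_t=v_{t-1}+\nabla f_{S_t}(w_t)-\nabla f_{S_t}(w_{t-1}).\tag{2}$$

Here $S_t$ is a uniformly random set of $b$ indices and $f_{S_t}$ is the average over it. The last iterate becomes $\tilde w_k$.

We call $\alpha_t$ *implicit* if it may depend on $S_t$. Shi et al. (2021) introduced such a step-size in *AI-SARAH* to adapt to local smoothness without tuning. They reported strong empirical results, but gave no guarantee for their practical algorithm. We ask whether it converges and, more generally, **how strongly a step-size in (2) may depend on its own sample.**

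Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 1.1 Main Contributions

- **The convergence of *AI-SARAH* on quadratics.** With its default parameters, it converges linearly when $b\ge C\kappa$. It can diverge on unit-norm ridge regression when $\kappa\ge8b+1$ (Theorem 3.1).
- **An obstruction for all memoryless safeguards.** Any non-constant, bounded Lipschitz use of its smoothness estimate fails, however much the step is damped (Theorem 3.3).
- **Sharp thresholds.** For step-sizes confined to $[(1-\delta)\eta,(1+\delta)\eta]$, we identify the largest $\delta$ for which every implicit rule is safe.
- **Estimators that tolerate implicit steps.** Their guarantees need no relation between $\delta$ and $\kappa$.

| Method and problem class | Safe range | Theorems |
|---|---|---|
| *SARAH*, Lipschitz Hessians, $\eta\to0$ | $\delta\lesssim\sqrt{b/\kappa}$, sharp | 3.3, 3.4 |
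| *SARAH*, quadratics, $b=1$, fixed loop length | $\delta\lesssim(\log\kappa+\eta L\kappa)^{-1/2}$, sharp | 3.5 |
| Modified *SVRG* | any $\delta<1/3$ | 4.1(a) |
| Modified *SAGA* | any $\delta<1$ | 4.1(b) |

### 1.2 Related Work

**Step-sizes that use the current sample.** Stochastic line-search and Polyak step-sizes work well under interpolation (Vaswani et al., 2019; Loizou et al., 2021). Without interpolation, the correlation between step and sample biases *SGD* (Li & Orabona, 2019; Orvieto et al., 2022). Zhang et al. (2026) observe a similar failure for in-sample step-size feedback. In (2) the solution remains a fixed point under every rule, so the question is one of stability.

**Adaptive variance reduction.** Barzilai–Borwein variants set the step-size once per outer loop (Tan et al., 2016; Li et al., 2020). Other methods use AdaGrad-type accumulation (Liu et al., 2022; Kavis et al., 2022). Closest to our question, Dubois-Taine et al. (2022) give a counterexample for line-search in *SVRG*. Jiang & Stich (2023) obtain sublinear rates for variance-reduced line-search and Polyak steps with an added decay. *SDCA* (Shalev-Shwartz & Zhang, 2013) optimizes on the current sample safely, because it monotonically improves a dual objective. To our knowledge, no earlier work quantifies the dependence that a recursive estimator can tolerate.

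**Borrowed tools.** Lemma A.1 follows the analysis of Nguyen et al. (2017). The factor $\sqrt{\log\kappa}$ comes from the path length of gradient flow on quadratics, studied by Gupta et al. (2021). Section 4 combines the usual potentials for *SVRG* (Johnson & Zhang, 2013) and *SAGA* (Defazio et al., 2014) with the three-point identity of Chen & Teboulle (1993).

## 2 Motivation

If $\alpha_t$ is fixed before $S_t$ is drawn, the error $v_t-\nabla P(w_t)$ is a martingale. An implicit step-size gives this error a drift. *Can the drift matter when the step varies by only one percent?*

Consider least squares with an intercept and normalized features:

$$f_z(w)=\tfrac12(x_z^\top w)^2,\qquad x_z=(1,z/\sqrt d),\qquad z\in\{\pm1\}^d.\tag{3}$$

Every component has $L=2$, and $\mu=1/d$. Write $v=(a,u)$, where $a$ is the intercept coordinate. In one step with $b=1$, the intercept coordinate of $\nabla P(w)-v$ changes by $\alpha\langle z,u\rangle/\sqrt d$. This has mean zero for a constant step-size. Now take

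$$\alpha=\eta\big(1+\delta\operatorname{sign}\langle z,u\rangle\big).\tag{4}$$

The mean becomes about $\delta\eta\|u\|/\sqrt d$. Since $u$ needs about $d/\eta$ steps to decay, the accumulated error is about $\delta\sqrt d\,\|u\|$.

This error lies in a sharp direction, where it seems easy to remove. However, while the next outer loop removes it, sampling noise copies a fraction $\sqrt\eta$ of it back into $u$. The two effects form a feedback loop with gain $\delta\sqrt{\eta d}$, which exceeds one in high dimension. Appendix A.5 makes this argument rigorous.

## 3 Theoretical Analysis

This section states the results, and Appendix A contains the proofs. We consider two ways to end the inner loop:

- *Early stopping* ends at the first $t$ with $\|v_t\|^2<\gamma\|v_0\|^2$, where $0<\gamma\le1/16$.
- *Fixed length* ends after $m\ge8/(\eta\mu)$ steps, where $\eta$ is the nominal step-size.

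We say that a method *diverges* if

$$\mathbb E\|\nabla P(\tilde w_k)\|\ge2^k\|\nabla P(\tilde w_0)\|>0\quad\text{for all }k.$$

*AI-SARAH* takes one Newton step from $\alpha=0$ on the function $\alpha\mapsto\|v_t\|^2$. The result is $1/\hat L_t$, where

$$\hat L_t=\frac{\big|\,\|H_Sv\|^2+\nabla^3f_S(w)[v,v,v]\,\big|}{v^\top H_Sv},\qquad H_S=\nabla^2f_S(w),\tag{5}$$

evaluated at $(S,w,v)=(S_t,w_{t-1},v_{t-1})$. It then sets

$$\bar L_t=\beta\bar L_{t-1}+(1-\beta)\hat L_t,\qquad \alpha_t=1/\max\{\hat L_t,\bar L_t\}.$$

The average $\bar L$ starts at the first estimate and is carried across outer loops. The method uses early stopping, with defaults $\beta=0.999$ and $\gamma=1/32$.

**Theorem 3.1.** *Consider AI-SARAH with $1/2\le\beta<1$.*

*(a) Let the $f_i$ be quadratics with $\mu I\preceq\nabla^2f_i\preceq LI$, and let $b\ge C\kappa$. Then each inner loop has at most $\kappa\log(1/\gamma)+1$ steps, and*
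$$\mathbb E\|\nabla P(\tilde w_k)\|\le2^{-k}\|\nabla P(\tilde w_0)\|.$$

*(b) For every $n\ge8b$, it diverges on a ridge regression problem with $n$ unit-norm samples and penalty $1/n$. This problem satisfies the Hessian bounds in (a) with $\kappa=n+1$.*

The example in (b) works by provoking long steps. The natural remedy is to keep the steps short and nearly constant.

**Definition 3.2.** For $0<\delta\le1/2$, an *$(\eta,\delta)$-rule* chooses $\alpha_t\in[(1-\delta)\eta,(1+\delta)\eta]$ as an arbitrary function of the past and of $S_t$.

This remedy is not sufficient.

**Theorem 3.3.** *Let $A:[0,\infty)\to[A_-,A_+]\subset(0,\infty)$ be Lipschitz and not constant. Fix $b$ and $\gamma$. There is an instance of (1) on $\mathbb R^2$, with strongly convex $C^\infty$ components and Lipschitz Hessians, together with a point $\tilde w_0\ne w^*$ and a number $\lambda>5/4$, such that the following holds. With $\alpha_t=\eta A(\hat L_t)$ and early stopping, for every $k$,*
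$$\|\tilde w_k-w^*\|\to\lambda^k\|\tilde w_0-w^*\|\quad\text{in probability as }\eta\to0.$$
*If $A(\ell)$ is $1/\ell$ clipped to $[1-\delta,1+\delta]$, the instance can be taken with $\kappa\le Cb/\delta^2$.*

The bound on $\kappa$ is optimal. In this limit, the damped and clipped Newton step is therefore as harmful as the worst rule in its range, up to a constant.

**Theorem 3.4.** *Let each $\nabla^2f_i$ be $M$-Lipschitz. Consider any $(\eta,\delta)$-rule with either stopping criterion. If*
$$\delta^2\kappa\le cb\qquad\text{and}\qquad\eta\big(L+M\|\nabla P(w_0)\|/\mu\big)\le c,$$
*then the outer loop started at $w_0$ returns $\tilde w$ with $\mathbb E\|\nabla P(\tilde w)\|\le\frac12\|\nabla P(w_0)\|$.*

Consequently, $2^k\|\nabla P(\tilde w_k)\|$ is a supermartingale until the condition on $\eta$ first fails. Suppose that this condition holds with $\|\nabla P(\tilde w_0)\|/\varepsilon$ in place of $\|\nabla P(w_0)\|$. The maximal inequality then gives $\|\nabla P(\tilde w_k)\|\le2^{-k}\|\nabla P(\tilde w_0)\|/\varepsilon$ for all $k$, with probability at least $1-\varepsilon$.

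For quadratics we obtain the threshold at every step-size.

**Theorem 3.5.** *Let $b=1$ and $\eta L\le c$, and use a fixed length.*

*(a) If $\delta^2(\log\kappa+\eta L\kappa)\le c$, then for every quadratic instance of (1) and every $(\eta,\delta)$-rule,*
$$\mathbb E\|\nabla P(\tilde w_k)\|\le C\sqrt\kappa\,2^{-k}\|\nabla P(\tilde w_0)\|.$$

*(b) If $\delta^2(\log\kappa+\eta L\kappa)\ge C$, then some $(\eta,\delta)$-rule diverges on a least-squares instance. If $\delta^2\eta L\kappa\ge C$, this happens from every $\tilde w_0\ne w^*$, and also when $\tilde w_k$ is a uniformly random inner iterate.*

At the usual step-size $\eta\asymp1/L$, the threshold is $\kappa^{-1/2}$. Reducing $\eta$ raises it, but never beyond order $(\log\kappa)^{-1/2}$.

**Remark 3.6.** Appendix C of Shi et al. (2021) states a linear rate for implicit steps in $[\alpha_{\min},\alpha_{\max}]$, with factor
$$\frac1{\mu\alpha_{\min}(m+1)}+\frac{\alpha_{\max}}{\alpha_{\min}}\cdot\frac{\alpha_{\max}L}{2-\alpha_{\max}L}.$$
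Its proof uses only that the steps lie in this interval. Theorem 3.5(b) shows that the conclusion is false in that generality, since the factor is below $1/2$ in our example. The gap is the identity $\mathbb E[v_t-v_{t-1}\mid w_t,\text{past}]=\nabla P(w_t)-\nabla P(w_{t-1})$, which can fail when $w_t$ depends on $S_t$.

## 4 Anchored Estimators

The recursion (2) keeps every error until the next full gradient. We now show that estimators anchored at stored points are much less sensitive.

Each component has an anchor $\phi_i$. Let $\bar g=\frac1n\sum_i\nabla f_i(\phi_i)$ and
$$D_i(x,y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle.$$
Fix $0<\alpha_-\le\alpha_+$ and put $\rho=\alpha_+/\alpha_-$.

**Algorithm 1 (one anchored implicit step).**

1. Draw $i$ uniformly and compute $y=\nabla f_i(w)-\nabla f_i(\phi_i)$.
2. Choose any $\alpha\in[\alpha_-,\alpha_+]$, possibly depending on $i$.
3. Set $w^+=w-\alpha y-\alpha_-\bar g$.

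The essential point is that **the average gradient receives the smallest step-size.** Write $J(w)=\langle\nabla P(w),w-w^*\rangle$, so that $J(w)\ge\mu\|w-w^*\|^2$.

**Theorem 4.1.** *Consider any instance of (1).*

*(a) (One snapshot.) In outer loop $k$, let all anchors equal $\tilde w_{k-1}$ and take $m$ steps from that point. Draw $\tilde w_k$ uniformly from $w_0,\dots,w_{m-1}$. If $\rho<2$ and $6\alpha_-L<1$, then $\mathbb EJ(\tilde w_k)\le\sigma^kJ(\tilde w_0)$, where*
$$\sigma=\frac{\rho-1+12\alpha_-L+1/(2\alpha_-\mu m)}{1-6\alpha_-L}.$$

*(b) (A table.) Let $\rho$ be arbitrary and $\alpha_-\le1/(16L)$. Require $(\alpha-\alpha_-)\|y\|^2\le D_i(w,\phi_i)$. After each step, replace $\phi_i$ by the old iterate $w$ with probability $(2\alpha-\alpha_-)/(2\alpha_+)$. Then $\Phi=\|w-w^*\|^2+2\alpha_+\sum_iD_i(w^*,\phi_i)$ satisfies*
$$\mathbb E\Phi^+\le\big(1-\min\{\alpha_-\mu/2,\ 1/(4\rho n)\}\big)\Phi.$$

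For $\rho=3/2$, $\alpha_-=1/(100L)$ and $m\ge500\kappa$, part (a) gives $\sigma<0.8$. This is the usual complexity $O((n+\kappa)\log(1/\varepsilon))$ with $O(d)$ memory.

Part (b) gives $O((\rho n+\kappa)\log(1/\varepsilon))$. Its requirement can be checked on the sample. It always holds for $\alpha\le1/(2L)$, and it permits much longer steps where $f_i$ is flat.

## 5 Conclusion

The recursive gradient tolerates only a vanishing amount of dependence between a step-size and its sample, and we have determined that amount. Anchored estimators tolerate a constant amount.

Our negative results are worst-case statements and do not contradict the experiments of Shi et al. (2021). Theorem 3.3 concerns the limit $\eta\to0$ for each fixed number of outer loops. Theorem 4.1 proves that implicit steps are safe, but it does not prove a speed-up, and it requires $\alpha_-\lesssim1/L$. The threshold for (2) without regularity of the Hessians remains open.

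## References

- Chen, G. and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.
- Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
- Dubois-Taine, B., Vaswani, S., Babanezhad, R., Schmidt, M., and Lacoste-Julien, S. SVRG meets AdaGrad: Painless variance reduction. *Machine Learning*, 2022.
- Gupta, C., Balakrishnan, S., and Ramdas, A. Path length bounds for gradient descent and flow. *JMLR*, 2021.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Jiang, X. and Stich, S. Adaptive SGD with Polyak stepsize and line-search: Robust convergence and variance reduction. *NeurIPS*, 2023.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
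- Kavis, A., Skoulakis, S., Antonakopoulos, K., Dadi, L., and Cevher, V. Adaptive stochastic variance reduction for non-convex finite-sum minimization. *NeurIPS*, 2022.
- Kushner, H. and Yin, G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- Li, B., Wang, L., and Giannakis, G. Almost tune-free variance reduction. *ICML*, 2020.
- Li, X. and Orabona, F. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.
- Liu, Z., Nguyen, T., Ene, A., and Nguyen, H. Adaptive accelerated (extra-)gradient methods with variance reduction. *ICML*, 2022.
- Loizou, N., Vaswani, S., Laradji, I., and Lacoste-Julien, S. Stochastic Polyak step-size for SGD. *AISTATS*, 2021.
- Nguyen, L., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
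- Orvieto, A., Lacoste-Julien, S., and Loizou, N. Dynamics of SGD with stochastic Polyak stepsizes. *NeurIPS*, 2022.
- Shalev-Shwartz, S. and Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
- Shi, Z., Sadiev, A., Loizou, N., Richtárik, P., and Takáč, M. AI-SARAH: Adaptive and implicit stochastic recursive gradient methods. arXiv:2102.09700, 2021.
- Tan, C., Ma, S., Dai, Y.-H., and Qian, Y. Barzilai–Borwein step size for stochastic gradient descent. *NeurIPS*, 2016.
- Vaswani, S., Mishkin, A., Laradji, I., Schmidt, M., Gidel, G., and Lacoste-Julien, S. Painless stochastic gradient: Interpolation, line-search, and convergence rates. *NeurIPS*, 2019.
- Zhang, W., Gao, W., Ye, Y., and Udell, M. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.

## A Technical Results and Proofs

We write $\mathbb E_t$ for expectation over step $t$ given the past, and $\|y\|_B^2=y^\top By$.

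### A.1 Technical Preliminaries

Define
$$Y_t(s)=\nabla f_{S_t}(w_{t-1}-sv_{t-1})-\nabla f_{S_t}(w_{t-1}),$$
$$d_t(s)=-\langle Y_t(s),v_{t-1}\rangle,\qquad \Delta_t=\|v_{t-1}\|^2-\|v_t\|^2.$$

**Lemma A.1.** *For an $(\eta,\delta)$-rule with $\eta L\le1/2$, and for $0\le s\le\alpha_t$,*
$$0\le d_t(s)\le\Delta_t,\qquad\|Y_t(s)\|^2\le2\eta L\Delta_t.$$
*Moreover, $\mathbb E\|v_t\|^2\le(1-\eta\mu/2)^t\|v_0\|^2$ and $\sum_t\eta\,\mathbb E\|v_t\|\le4\|v_0\|/\mu$.*

*Proof.* By convexity, $d_t$ is nondecreasing with $d_t(0)=0$. Cocoercivity gives $\|Y_t(s)\|^2\le sL\,d_t(s)$. Hence
$$\Delta_t=2d_t(\alpha_t)-\|Y_t(\alpha_t)\|^2\ge d_t(\alpha_t),$$
which proves the first two claims. Strong convexity gives $\mathbb E_t\Delta_t\ge\mathbb E_td_t(\eta/2)\ge\frac{\eta\mu}2\|v_{t-1}\|^2$, which proves the others. ∎

For Hessians $0\preceq H_i\preceq LI$ with mean $H$, we also use
$$\mathbb E\|(H_S-H)v\|^2\le\tfrac1b\,\mathbb E\|H_iv\|^2\le\tfrac Lb\,v^\top Hv.\tag{6}$$

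### A.2 Proof of Theorem 3.1

**(a)** Fix a step and normalize $v=v_{t-1}$ to have norm one. Put
$$h=v^\top Hv,\quad h_S=v^\top H_Sv,\quad\ell=\|Hv\|^2/h,\quad X=\|(H_S-H)v\|,\quad\varepsilon^2=\kappa/b.$$
Then $|h_S-h|\le X$ and $\mu\le h\le\|Hv\|$. Also $\mu\le\hat L_t\le L$ and $1/L\le\alpha_t\le1/\hat L_t$, so
$$1-\|v_t\|^2\ge\alpha_th_S\ge1/\kappa.\tag{7}$$
This bounds the length of the inner loop.

By (6), $\mathbb E_tX^2\le\varepsilon^2\mu h$. The mean of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963). Therefore
$$\mathbb E_tX^4\le3(Lh/b)^2+L^3h/b^3\le4(\varepsilon^2\mu h)^2.$$

Let $\bar\alpha=1/\max\{\ell,\bar L_{t-1}\}$, reading $\bar L_{t-1}$ as $0$ at the very first step. Since $\beta\ge1/2$,
$$1\le\alpha_t\max\{\hat L_t,\bar L_{t-1}\}\le2.$$

The event $G=\{X\le h/20\}$ has probability at least $0.9$ for small $\varepsilon$. On $G$ we have $\hat L_t\le2\ell$, $\alpha_t\ge\bar\alpha/2$ and $h_S\ge0.95h$. Thus
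$$\mathbb E_t[\alpha_th_S]\ge\bar\alpha h/4,\qquad\mathbb E_t[\alpha_tX\mathbf 1_G]\le\mathbb E_t[\alpha_th_S]/19.$$

Outside $G$, use $\alpha_t\le2\bar\alpha\max\{1,\ell/\hat L_t\}$. If $X\le\|Hv\|/2$, then $\ell/\hat L_t\le4(1+X/h)\le84X/h$. Otherwise, $\ell/\hat L_t\le4X^2/(\mu h)$. Consequently,
$$\mathbb E_t[\alpha_tX\mathbf 1_{G^c}]\le C\bar\alpha\,\mathbb E_t\Big[\frac{X^2}h+\frac{X^3}{\mu h}\Big]\le C\varepsilon^2\bar\alpha h.$$

For small $\varepsilon$, these bounds give $\mathbb E_t[\alpha_tX]\le\mathbb E_t[\alpha_th_S]/8$. By (7), after undoing the normalization,
$$\mathbb E_t\|\alpha_t(H_{S_t}-H)v_{t-1}\|\le\tfrac14\mathbb E_t\big[\|v_{t-1}\|-\|v_t\|\big].$$
At the stopping time $T$ we have $\nabla P(w_T)=v_T+\sum_{t\le T}\alpha_t(H_{S_t}-H)v_{t-1}$. Hence
$$\mathbb E\|\nabla P(w_T)\|\le(\sqrt\gamma+\tfrac14)\|v_0\|\le\tfrac12\|v_0\|.$$

**(b)** Let $f_i(w)=\frac12(x_i^\top w)^2+\frac1{2n}\|w\|^2$, with $x_i=e_1$ for $i\le4$ and $x_i=e_2$ otherwise. Start at $e_1$.

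A mini-batch misses the first four samples with probability at least $1-4b/n\ge1/2$. As long as this happens, $\hat L=\bar L=1/n$, so $\alpha=n$ and $v_1=0$. The outer loop then ends at $\tilde w_k=-4\tilde w_{k-1}$. The expected gradient norm after $k$ loops is thus at least $2^{-k}4^k\|\nabla P(\tilde w_0)\|$. ∎

### A.3 Proof of Theorem 3.4

Let $\eta_-=(1-\delta)\eta$ and $\xi_t=Y_t(\eta_-)-\mathbb E_tY_t(\eta_-)$. The increment of $v_t-\nabla P(w_t)$ is $\xi_t+\zeta_t$, where, with $(w,v)=(w_{t-1},v_{t-1})$,
$$\zeta_t=-\int_{\eta_-}^{\alpha_t}(\nabla^2f_{S_t}-\nabla^2P)(w-sv)\,v\,ds.$$
The $\xi_t$ are martingale differences, and Lemma A.1 gives $\sum_t\mathbb E\|\xi_t\|^2\le2\eta L\|v_0\|^2$.

Put $h=v^\top\nabla^2P(w)v\ge\mu\|v\|^2$. We may assume $v\ne0$. By (6),
$$\mathbb E_t\|\zeta_t\|\le2\delta\eta\Big(\sqrt{\kappa/b}\,\frac h{\|v\|}+3M\eta\|v\|^2\Big).$$
Since $M\eta\|v\|\le c\mu$, we have $\mathbb E_t\Delta_t\ge\mathbb E_td_t(\eta/2)\ge\eta h/4$. Therefore $\eta h/\|v\|\le8\,\mathbb E_t[\|v_{t-1}\|-\|v_t\|]$. Summing and using Lemma A.1,
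$$\textstyle\sum_t\mathbb E\|\zeta_t\|\le\big(16\delta\sqrt{\kappa/b}+12c\big)\|v_0\|.$$

Under either criterion, the stopping time $T$ is almost surely finite and $\mathbb E\|v_T\|\le\|v_0\|/4$. Thus
$$\mathbb E\|\nabla P(w_T)\|\le\big(\tfrac14+\sqrt{2\eta L}+16\delta\sqrt{\kappa/b}+12c\big)\|v_0\|\le\tfrac12\|v_0\|.\qquad∎$$

### A.4 Proof of Theorem 3.5(a)

The gradient norm itself need not contract, so we use a norm based on path length. Let
$$H=\nabla^2P,\qquad Q=I-\eta H,\qquad\Gamma(y)=\eta\sum_{t\ge0}\|Q^ty\|_H,\qquad\nu=1+\eta\mu/4.$$
Note that $\nu Q^2\preceq Q$ and $\eta\sum_t\nu^{-t}\le5/\mu$.

**Lemma A.2.** $\|y\|_{H^{-1}}\le\Gamma(y)\le C\min\{\|y\|/\sqrt\mu,\ \sqrt{\log\kappa}\,\|y\|_{H^{-1}}\}$.

*Proof.* The lower bound follows from $\eta\sum_tQ^t=H^{-1}$. Summing geometric series for each eigenvalue gives
$$\eta\sum_t\nu^t\|Q^ty\|_H^2\le\|y\|^2,\qquad\eta^2\sum_t\Big(t+\frac1{\eta L}\Big)\nu^t\|Q^ty\|_H^2\le2\|y\|_{H^{-1}}^2.\tag{8}$$
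Now apply Cauchy–Schwarz, using $\sum_t\nu^{-t}/(t+1/(\eta L))\le C\log\kappa$ for the second bound. ∎

**Decomposition.** Write $v_t=Qv_{t-1}-B_t-\xi_t$, where $B_t=\mathbb E_t[(\alpha_t-\eta)H_{S_t}v_{t-1}]$ and $\xi_t$ is a martingale difference. Cauchy–Schwarz gives $\langle y,B_t\rangle\le\delta\eta\|y\|_H\|v_{t-1}\|_H$ for all $y$. Hence
$$\|B_t\|_{H^{-1}}\le\delta\eta\|v_{t-1}\|_H.\tag{9}$$
By Lemma A.1 and summation by parts,
$$\textstyle\sum_t\nu^t\,\mathbb E\|\xi_t\|^2\le2\eta L\sum_t\nu^t\,\mathbb E\Delta_t\le6\eta L\|v_0\|^2.\tag{10}$$

**Path length.** Let $\Lambda=\eta\sum_{t<m}\mathbb E\|v_t\|_H$ and $Z_t=\sum_{s\le t}Q^{t-s}\xi_s$. Cauchy–Schwarz, orthogonality of martingale differences, (8) and (10) give
$$\eta\sum_t\mathbb E\|Z_t\|_H\le\sqrt{5/\mu}\,\Big(\sum_s\nu^s\mathbb E\|\xi_s\|^2\Big)^{1/2}\le C\sqrt{\eta L/\mu}\,\|v_0\|.$$
Since $v_t=Q^tv_0-\sum_{s\le t}Q^{t-s}B_s-Z_t$, Lemma A.2 and (9) imply
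$$\Lambda\le\Gamma(v_0)+C\delta\sqrt{\log\kappa}\,\Lambda+C\sqrt{\eta L/\mu}\,\|v_0\|.$$
Define $\mathcal N(y)=\Gamma(y)+\theta\|y\|/\sqrt\mu$, where $\theta=C_1\sqrt{\eta L}$ and $C_1$ is a large constant. Taking $c$ small ensures $\theta\le1$ and $\Lambda\le2\mathcal N(v_0)$.

**Contraction.** From $\nabla P(w_t)=\nabla P(w_{t-1})-\alpha_tHv_{t-1}$ we obtain
$$\nabla P(w_m)=Q^mv_0+\sum_{s\le m}(I-Q^{m-s})\xi_s+\sum_{s\le m}\big[(I-Q^{m-s})B_s-(\alpha_s-\eta)Hv_{s-1}\big].$$
We bound the expected $\mathcal N$-norm of each term.

- The first contributes at most $e^{-8}\mathcal N(v_0)$.
- By (10), the second contributes at most $C\sqrt{\eta L/\mu}\,\|v_0\|\le(C/C_1)\mathcal N(v_0)$.
- The third has expected $H^{-1}$-norm at most $2\delta\Lambda$. It therefore contributes at most $4\delta(C\sqrt{\log\kappa}+\theta\sqrt\kappa)\mathcal N(v_0)$.

For $C_1$ large and then $c$ small, the total is at most $\mathcal N(v_0)/2$. Iterate over outer loops and use $\|y\|/\sqrt L\le\mathcal N(y)\le C\|y\|/\sqrt\mu$. ∎

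### A.5 Proof of Theorem 3.5(b)

Rescaling the functions and $\eta$ lets us choose $L$ freely. It suffices to treat the following two cases.

#### Case 1: $\delta^2\eta L\kappa\ge C$

Use problem (3) with $d=\lfloor\kappa/2\rfloor$ and rule (4). Then $\eta\le0.01$, and both $\delta^2\eta d$ and $\eta d$ are large. Normalize $\|v_0\|=1$, so that $\|v_t\|\le1$. With $r_t=a_{t-1}+\langle z_t,u_{t-1}\rangle/\sqrt d$, the recursion is
$$a_t=a_{t-1}-\alpha_tr_t,\qquad u_t=u_{t-1}-\alpha_tr_tz_t/\sqrt d.$$

Let $t_0=\lceil d/\eta\rceil$ and $U=\frac\eta d\sum_{s<t_0}\mathbb E\|u_s\|$. The intercept coordinate of $\nabla P(w_t)$ equals $a_t+\sum_{s\le t}\alpha_s\langle z_s,u_{s-1}\rangle/\sqrt d$. Khintchine's inequality $\mathbb E|\langle z,u\rangle|\ge\|u\|/\sqrt3$ gives
$$\mathbb E\|\nabla P(w_t)\|\ge\delta\sqrt{d/3}\;U-1\qquad(t\ge t_0).\tag{11}$$
We show that $U\ge c\sqrt\eta$.

**Noise enters the flat coordinates.** Let $\tau$ be the first $s$ with $\|u_s\|\ge\sqrt\eta$, capped at $\lfloor1/(4\eta)\rfloor$. We claim that $\mathbb E\|u_\tau\|\ge c\sqrt\eta$. This is clear if $\tau=0$.

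Otherwise $|a_0|\ge0.99$. For $s\le\tau$ we have $|r_s|\le1.1$, hence $|a_{s-1}|\ge1/2$ and $|r_s|\ge1/3$. On $\{s\le\tau\}$, therefore,
$$\mathbb E_s\|u_s\|^2-\|u_{s-1}\|^2\ge\eta^2/36-4\eta\sqrt{\eta/d}\ge\eta^2/72.$$
Either the level $\sqrt\eta$ is reached with probability at least $1/2$, or $\mathbb E\tau\ge c/\eta$. In both cases $\mathbb E\|u_\tau\|^2\ge c\eta$. Since $\|u_\tau\|\le2\sqrt\eta$, the claim follows.

**It leaves them slowly.** Bessel's inequality for the coordinates of $z$ gives
$$\|\mathbb E_s[u_s-u_{s-1}]\|\le\frac{2\eta\|u_{s-1}\|}d+\frac{\eta|a_{s-1}|}{2\sqrt d}.$$
Summing $|a_s|\le(1-\alpha_s)|a_{s-1}|+\alpha_s|\langle z_s,u_{s-1}\rangle|/\sqrt d$ gives
$$\eta\sum_{s<t_0}\mathbb E|a_s|\le2+3\sqrt d\,U.$$
So the expected norms of the drifts of $u$ up to time $t_0$ sum to at most $4U+d^{-1/2}$. By conditional Jensen,
$$\mathbb E\|u_s\|\ge c\sqrt\eta-4U-d^{-1/2}\qquad(\lfloor1/(4\eta)\rfloor\le s<t_0).$$
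There are at least $d/(2\eta)$ such $s$. Hence $2U\ge c\sqrt\eta-4U-d^{-1/2}$, and $U\ge c\sqrt\eta$ after changing $c$.

By (11), $\mathbb E\|\nabla P(w_t)\|\ge4\|v_0\|$ for all $t\ge t_0$ and every $v_0$. This covers the last iterate and at least half of all inner iterates. Iterating over outer loops proves divergence for both choices of output.

#### Case 2: $\delta^2\log\kappa\ge C$

Let $z$ be uniform on $\{0,\pm\sqrt{3/2}\}^d$, so that $\mathbb Ezz^\top=I$.

**Lemma A.3.** *There is an absolute $c_0>0$ such that, whenever $\|p\|=1$ and $\|q\|\le c_0$, some function $\omega(z)\in[-1,1]$ satisfies $\mathbb E\omega=0$ and $\mathbb E[\omega zz^\top]p=q$.*

*Proof.* The pairs $(\mathbb E\omega,\mathbb E[\omega(zz^\top-I)]p)$ form a compact convex set. Its support function at $(s,y)$ is $\mathbb E|W|$, where $W=s+y^\top(zz^\top-I)p$.

With $R=(yp^\top+py^\top)/2$,
$$\mathbb EW^2=s^2+2\sum_{j\ne l}R_{jl}^2+\tfrac12\sum_jR_{jj}^2\ge s^2+\tfrac14\|y\|^2.$$
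Polynomials of degree two in these variables satisfy $\mathbb EW^4\le C(\mathbb EW^2)^2$, by hypercontractivity (O'Donnell, 2014, Chapter 10). Hölder's inequality then gives $\mathbb E|W|\ge c\|(s,y)\|$. So the set contains a ball of absolute radius around the origin. ∎

Take $d=\lfloor\log_{16}\kappa\rfloor$, $\lambda_j=4^{-j}$, $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $f_z(w)=\frac12(z^\top H^{1/2}w)^2$. Then $L=1/2$ and $\mu=1/(2\kappa)$ are valid constants, and $m\eta\lambda_j\ge16\cdot4^d$. Start with $\nabla P(\tilde w_0)=H^{1/2}\mathbf 1$.

In the loop started at $\tilde w_k$, use $\alpha=\eta(1+\delta\omega)$. By Lemma A.3 we can choose $\omega$ with mean zero and
$$\mathbb E[\omega\,\nabla^2f_z]\,v=-(-1)^kc_0\|v\|_H\,H^{1/2}\mathbf 1/\sqrt d.$$
Put $p_t=(-1)^kH^{-1/2}\mathbb Ev_t$, with unconditional expectation. Then
$$p_t=Qp_{t-1}+\frac{c_0\delta\eta}{\sqrt d}\,\mathbb E\|v_{t-1}\|_H\,\mathbf 1.$$
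Since $\mathbb E_t\alpha_t=\eta$, the corresponding initial vector of the next loop is
$$p_0'=\frac{c_0\delta\eta}{\sqrt d}\sum_{s=1}^m\mathbb E\|v_{s-1}\|_H\,(I-Q^{m-s})\mathbf 1-Q^mp_0.$$

Suppose that $p_0\ge0$ coordinatewise. Then $p_t\ge Q^tp_0$, so for every $j$,
$$\mathbb E\|v_t\|_H\ge\|Hp_t\|\ge\lambda_j(1-\eta\lambda_j)^tp_{0,j}.$$
The intervals $[1/(\eta\lambda_j),2/(\eta\lambda_j)]$ are disjoint and lie below $m/8$. Using the $j$th bound on the $j$th interval gives $\eta\sum_{t\le m/8}\mathbb E\|v_t\|_H\ge c\|p_0\|_1$. Therefore
$$p'_{0,j}\ge\big(c\delta/\sqrt d-e^{-4^d}\big)\|p_0\|_1\ge2\|p_0\|_1/d,$$
because $\delta^2d$ is large.

By induction, $p_0\ge2^k\mathbf 1$ in the loop started at $\tilde w_k$. Hence $\mathbb E\|\nabla P(\tilde w_k)\|\ge\|H^{1/2}p_0\|\ge2^k\|H^{1/2}\mathbf 1\|$. ∎

### A.6 Proof of Theorem 3.3

We perturb an isotropic quadratic inside many small disks. Each disk turns the recursive gradient slightly, while leaving the true gradient outside the disk unchanged.

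**Lemma A.4.** *Let $\varphi$ be smooth, 1-periodic and of mean zero, with $|\varphi|\le1$ and $|\varphi'|\le B$, and let it vanish near the integers. Let $B,q\ge1$. There are an even integer $N$ and a smooth function $F(x,y)$, supported in the open unit disk, such that:*

1. *$-I\preceq\nabla^2F\preceq CBq^2I$;*
2. *$\nabla^2F(x,0)e_1=q\varphi(Nx)\mathbf 1_{|x|\le1/2}\,e_2$;*
3. *$F$ is quadratic near $(x,0)$ whenever $|x|<1/2$ and $\varphi$ is constant near $Nx$.*

*Proof.* Let $G(x)=q\int_{-1/2}^x\varphi(Nx')\,dx'$ on $[-1/2,1/2]$, and $G=0$ elsewhere. Then $|G|\le q/N$, $|G'|\le q$ and $|G''|\le qNB$.

Put $s=1/(4qNB)$. Fix a smooth $\zeta$ supported in $[-1,1]$, with $\zeta(y)=y$ near $0$ and $|\zeta|,|\zeta'|\le1$. The function $F_1=G(x)\,s\,\zeta(y/s)$ satisfies
$$|\partial_{xx}F_1|\le\tfrac14,\qquad|\partial_{xy}F_1|\le q,\qquad|\partial_{yy}F_1|\le C_0Bq^2.$$

Let $K=(C_0B+2)q^2$. Choose a smooth, compactly supported $\Psi$ with $\Psi(y)=Ky^2/2$ on $[-1,1]$ and $-1/8\le\Psi''\le K$. It can be obtained by multiplying a convex function of linear growth by a sufficiently wide cutoff. Let $\chi$ be a cutoff equal to $1$ on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. Set
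$$F=F_1+\chi(x)s^2\Psi(y/s).$$

On the support of $F_1$, the matrix $I+\nabla^2F$ has diagonal entries at least $3/4$ and $2q^2$, and off-diagonal entry at most $q$ in absolute value. It is therefore positive semidefinite. Elsewhere, $\nabla^2F=\operatorname{diag}(0,\chi\Psi'')+o(1)$ as $N\to\infty$. This gives property 1 and the support condition for large $N$. Properties 2 and 3 hold by construction. ∎

**Step 1: the mean dynamics.** Let $n=2b$ and $a>0$. For a smooth $\psi$ with $\nabla^2\psi\succeq-I$ that vanishes near $0$, define
$$f_i(w)=\tfrac a2\|w\|^2+\mathbf 1_{i=1}\,ab\big(\tfrac12\|w\|^2+\psi(w)\big).$$
Each $f_i$ is $a$-strongly convex, and $w^*=0$. With probability $1/2$ each, $f_S$ equals $\frac a2\|w\|^2$ or $a(\|w\|^2+\psi)$.

Let $A_0=A(a)$, let $A_1$ be the value of $A(\hat L)$ for the second function, and put $p=A_1/(A_0+A_1)$. Write $u=-v/a$ and $\tau=u/\|u\|$. The differential equation given by the mean increments of (2), parametrized by the arc length of $w$, is
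$$w'=\tau,\qquad u'=-\tau-p\,(I+\nabla^2\psi(w))\,\tau.\tag{12}$$
The *speed* $\|u\|$ decreases at rate at least one. Where $\psi$ vanishes, the path is straight and this rate is at most two.

The mean field is locally Lipschitz for $v\ne0$, and the increments are $O(\eta)$. Doob's and Gronwall's inequalities therefore show that, as $\eta\to0$, the iterates follow the solution uniformly on bounded time intervals, in probability (Kushner & Yin, 2003). The speed crosses the stopping threshold transversally, so the endpoints converge too. By induction this holds for any fixed number of outer loops. It remains to construct $\psi$ so that (12) moves outward.

**Step 2: one deflection.** Choose $\ell_1,\ell_2>0$ with $A(\ell_1)\ne A(\ell_2)$. For small $a$, let
$$q_j=\sqrt{2\ell_j/a-4},\qquad q=\max\{q_1,q_2\},\qquad p_j=\frac{A(\ell_j)}{A_0+A(\ell_j)}.$$
Let $[p_-,p_+]$ be the range of $p$ allowed by $A_-\le A_1\le A_+$.

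Take $\varphi$ equal to $q_1/q$ on an interval $I_1$ and to $-q_2/q$ on an interval $I_2$, with the rest of a period having length at most $\varepsilon$. The lengths can be chosen to make the mean zero, with $|I_1|q_1/q\ge\theta$ for some $\theta>0$ depending only on $\ell_1/\ell_2$. Take
$$\varepsilon\le\frac{\theta|p_1-p_2|}{2(p_+-p_-)}.$$
Both $\varepsilon$ and the derivative bound $B$ can be chosen independently of small $a$.

Let $p(x)\in[p_-,p_+]$ be any function equal to $p_j$ when $Nx\in I_j$ modulo one. Subtracting $p_2$ from it shows that
$$\int_{-1/2}^{1/2}p(x)\,q\varphi(Nx)\,dx$$
has the sign of $p_1-p_2$, and absolute value at least $D=q\theta|p_1-p_2|/2$. Fix $a$ so small that $D\ge10^6$, and take $F$ from Lemma A.4.

A *deflector* is a copy of $r^2F(\cdot/r)$, moved by an isometry. Suppose the path enters its disk along its $x$-axis, with speed in $[1,3/2]$. The right side of (12) is bounded independently of $r$. So the rescaled path and its direction converge uniformly to that axis as $r\to0$.

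On the interiors of the two families of intervals, the third derivative vanishes near the axis. There (5) gives $\hat L\to a(4+q_j^2)/2=\ell_j$. By (12) and property 2, for small $r$ the following hold:

- the path leaves the disk after length $(2+o(1))r$;
- its speed decreases at rate at most three;
- its direction turns by an angle between $Dr/3$ and $O(r)$.

Reflecting the deflector reverses the direction of the turn.

**Step 3: one outer loop.** Identify $\mathbb R^2$ with $\mathbb C$ and start at $\tilde w_0=1$. The initial direction is $-1$ and the initial speed is $3/2$.

Move straight to $0.99$. Then repeatedly place a clockwise deflector, aligned with the path and centered $10r$ ahead, and follow the path until it leaves that disk. Stop placing deflectors once the total turn reaches $2\pi/3$.

This part of the path has length at most $24\pi/D+12r<10^{-4}$. So the speed stays in $[1.46,1.5]$, and all the disks lie in the ball $\mathcal B$ of radius $10^{-3}$ around $0.99$.

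Throughout, $\langle\tau,e^{2\pi i/3}\rangle\ge0.49$. Successive disks therefore have disjoint projections on this direction, and the path meets each disk only once. Let $\psi_0$ be the sum of these deflectors.

The path now runs straight, at angle $\pi/3+O(r)$, until its speed is $\frac32\sqrt\gamma\le\frac38$. This last leg has length between $0.54$ and $1.5$. For small $r$, its endpoint $z$ satisfies $|z|>5/4$ and $0<\arg z<38^\circ$. In particular, the leg makes an angle of at least $20^\circ$ with the radius through $z$.

**Step 4: all outer loops.** Set
$$\psi(w)=\sum_{j\ge0}|z|^{2j}\psi_0(w/z^j).$$
The balls $z^j\mathcal B$ are disjoint. So $\psi$ is smooth, obeys the Hessian bounds of Lemma A.4, and has bounded third derivatives.

The path of Step 3 lies in $0.989\le|w|\le|z|$, so it misses $z^j\mathcal B$ for $j\notin\{0,1\}$. It also misses $z\mathcal B$, because the distance from $0.99z$ to its last leg is at least $0.01|z|\sin20^\circ>10^{-3}|z|$.

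Equations (5) and (12) are invariant under the simultaneous rotation and scaling used to define $\psi$. Hence the limiting outer loop maps $z^k$ to $z^{k+1}$ for every $k\ge0$. This proves the claim with $\lambda=|z|$.

For the clipped rule, take $\ell_1=1/2$ and $\ell_2=2$. Then $|p_1-p_2|=p_+-p_-\ge c\delta$, and $\theta,\varepsilon,B$ are absolute constants. So $q=C/\delta$ suffices, and $\kappa\le Cbq^2\le Cb/\delta^2$. ∎

### A.7 Proof of Theorem 4.1

Put $e=\alpha-\alpha_-\ge0$. The update is $w^+=w-\alpha_-(y+\bar g)-ey$, and $\mathbb E[y+\bar g]=\nabla P(w)$. Thus
$$\mathbb E\|w^+-w^*\|^2=\|w-w^*\|^2-2\alpha_-J(w)-2\,\mathbb E\big[e\langle y,w-w^*\rangle\big]+\mathbb E\|w^+-w\|^2.\tag{13}$$
The three-point identity reads
$$\langle y,w-w^*\rangle=D_i(w^*,w)+D_i(w,\phi_i)-D_i(w^*,\phi_i).\tag{14}$$
All three divergences are nonnegative. Also $D(w):=\frac1n\sum_iD_i(w^*,w)\le J(w)$.

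**(a)** Write $\tilde w=\tilde w_{k-1}$. By (14), the third term of (13) is at most $2(\rho-1)\alpha_-J(\tilde w)$.

Cocoercivity gives $\mathbb E\|\nabla f_i(x)-\nabla f_i(w^*)\|^2\le LJ(x)$. Since $\rho<2$, the last term of (13) is at most $12\alpha_-^2L(J(w)+2J(\tilde w))$. Summing over the inner loop gives
$$2\alpha_-(1-6\alpha_-L)\sum_{t<m}\mathbb EJ(w_t)\le\Big(\frac1\mu+2m\alpha_-(\rho-1+12\alpha_-L)\Big)J(\tilde w).$$
Dividing by $2m\alpha_-(1-6\alpha_-L)$ proves the claim.

**(b)** Let $\bar D=\frac1n\sum_iD_i(w^*,\phi_i)$. The requirement on $\alpha$ gives
$$\|w^+-w\|^2\le2eD_i(w,\phi_i)+2\alpha_-^2\|y+\bar g\|^2.$$
The first term cancels against (14). From $\|\nabla f_i(x)-\nabla f_i(w^*)\|^2\le2LD_i(w^*,x)$ we get $\mathbb E\|y+\bar g\|^2\le4L(D(w)+\bar D)$.

Given $i$ and $\alpha$, the table part of $\Phi$ changes in expectation by
$$(2e+\alpha_-)\big(D_i(w^*,w)-D_i(w^*,\phi_i)\big).$$
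The part proportional to $e$ cancels what remains of (14). Since $8\alpha_-L\le1/2$,
$$\mathbb E\Phi^+-\Phi\le-2\alpha_-J(w)+\alpha_-\big(D(w)-\bar D\big)+\tfrac{\alpha_-}2\big(D(w)+\bar D\big)\le-\tfrac{\alpha_-}2\big(J(w)+\bar D\big).$$
The claim follows from $J(w)\ge\mu\|w-w^*\|^2$ and $\Phi=\|w-w^*\|^2+2n\alpha_+\bar D$. ∎
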